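\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Huge \textbf{Distance Inertia \& Treewidth}}

\vspace{0.75cm}
\textbf{Abstract}
\end{center}

\noindent The distance matrix of a positively weighted tree on $n$ vertices has inertia $(1,0,n-1)$. We ask how much of this survives for positively weighted graphs of bounded treewidth. For $n\ge2$, treewidth $w$ forces at least $\frac12 n^{1/\log_2(3w+3)}$ negative eigenvalues. On the other hand, for $0<\varepsilon\le\frac12$ and all large $n$, every inertia with at least $n^{\varepsilon}$ positive and at least $n^{\varepsilon}$ negative eigenvalues occurs for a weighted graph of pathwidth $(1/\varepsilon)^{O(1/\varepsilon)}$. The logarithm of this width is optimal up to a factor $O(\log(1/\varepsilon))$. The main step shows that, for large $n$, every real diagonal matrix of order $n$ differs from the distance matrix of such a graph by a matrix of rank at most $n^{\varepsilon}$.

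\vspace{0.4cm}
\noindent\textbf{Keywords/phrases:} distance matrices, inertia, inverse inertia problems, minimum rank, pathwidth, treewidth, weighted graphs

\section{Introduction}

Throughout, a \textit{weighted graph} $G$ is a finite connected simple graph with a strictly positive length on each edge. We write $d(x,y)$ for the length of a shortest path from $x$ to $y$, and $D=D(G)=[d(x,y)]$ for the \textit{distance matrix}, indexed by all $n$ vertices. Its \textit{inertia} $(n_+,n_0,n_-)$ counts its positive, zero and negative eigenvalues.

For trees the inertia is always $(1,0,n-1)$. This is due to Graham and Pollak \cite{GP} for unit weights and to Bapat, Kirkland and Neumann \cite{BKN} in general. Later work has moved outward from trees. Unweighted unicyclic graphs and cacti are treated in \cite{BKN} and \cite{ZG}. Cheng, Johnson, McInnis and Yee \cite{CJMY} reproved the tree theorem by congruences, extended it to weighted graphs whose only cycle is a triangle, and studied the nullity when the cycle is longer. A companion paper \cite{CMY} shows that $n_+=1$ for all weightings exactly when $G$ has no $K_{2,3}$ minor.

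Far from trees, the inertia is much less constrained. Azarija \cite{Az} answered a question of Graham and Lov\'asz \cite{GL} by finding dense graphs with $n_+>n_-$. Gomi \cite{Go} classified the inertias of $D$ on zero-sum vectors for metric spaces with at most nine points. His constructions from acute sets also give $n$-point metrics with only $O(\log n)$ negative eigenvalues and almost any number of positive ones. Dratman, Grippo, Moyano and Pastine \cite{DGMP} showed that only finitely many unweighted graphs have a distance matrix of a given rank.

We ask what the tree theorem becomes for tree-like graphs in general, with the usual meaning of ``tree-like''.

\begin{defn}
A \textbf{tree decomposition} of $G$ is a family of vertex sets, called bags, indexed by the nodes of a tree, such that each edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The \textbf{treewidth} of $G$ is the least $w$ for which there is such a family with all bags of size at most $w+1$. The \textbf{pathwidth} is defined likewise with the tree required to be a path, so it is at least the treewidth.
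\end{defn}

We prove three statements. In the last two, $r\ge2$ is any integer and $C_r$, $C_r'$ depend only on $r$.
\begin{enumerate}
\item A weighted graph with $n\ge2$ vertices and treewidth at most $w$ has $n_-\ge\frac12n^{1/\log_2(3w+3)}$ (Theorem \ref{lower}).
\item Every real diagonal matrix of order $n$ differs by a matrix of rank at most $C_rn^{2/r}$ from the distance matrix of a weighted graph of pathwidth at most $(204r)^r$ (Theorem \ref{diagonal}).
\item Every triple $(k_+,k_0,k_-)$ of nonnegative integers with sum $n$ and $k_+,k_-\ge C_r'n^{2/r}$ is the inertia of a weighted graph of pathwidth at most $(204r)^r$ (Theorem \ref{main}).
\end{enumerate}
Thus bounded width forces polynomially many negative eigenvalues, but once the width is a large enough constant, almost all eigenvalues can be zero, or almost all can be positive. For large fixed $w$, the least possible $n_-$ grows like a power of $n$ whose exponent lies between constant multiples of $1/\log w$ and $\log\log w/\log w$.

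\begin{rem}
Zero weights are excluded. They would produce repeated rows and make zero eigenvalues trivial to obtain, as observed in \cite{CMY}. Our constructions use weights of very different sizes, and we do not claim statements 2 and 3 for unweighted graphs.
\end{rem}

\section{Inertia using Separators}

The congruence in \cite{CJMY} works because the vectors $e_x-e_y$ belonging to the edges of a tree are orthogonal with respect to $D$. We look for many such vectors in any graph with small separators. Two standard tools will be used.

\begin{thm}\label{sylvester}
\textbf{(Sylvester's Law of Inertia)} Congruent real symmetric matrices have the same inertia. The number $n_-$ is the largest dimension of a subspace on which the quadratic form is negative definite, and similarly for $n_+$.
\end{thm}

It follows that deleting a row and the matching column lowers each of $n_+$ and $n_-$ by $0$ or $1$. It also follows that a symmetric perturbation of rank at most $R$ changes each of $n_+$ and $n_-$ by at most $R$. The same is clearly true of $n_0$.

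\begin{thm}\label{RS}
\textbf{(Robertson and Seymour \cite{RS2,RS3})}
\begin{enumerate}[label=(\alph*)]
\item If $G$ has treewidth at most $w$ and $X$ is a set of vertices, there is a set $S$ of at most $w+1$ vertices such that each component of $G-S$ contains at most $|X|/2$ vertices of $X$.
\item A planar graph in which every vertex is within $k$ edges of some fixed vertex has treewidth at most $3k+1$.
\end{enumerate}
\end{thm}

The first lemma finds one separator vertex that serves large sets on both sides. The offsets in its proof are the dual variables of a transportation problem, as in \cite{AHA}.

\begin{lmm}\label{hub}
Let $A$, $B$, $S$ be nonempty vertex sets of a weighted graph such that every path from $A$ to $B$ meets $S$. There are $s\in S$, $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge|A|/|S|$ and $|B'|\ge|B|/|S|$ such that
\[
d(x,y)=d(x,s)+d(s,y)\qquad\text{for all }x\in A',\ y\in B'.
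\]
\end{lmm}

\begin{proof}
For $h\in\R^S$ put
\[
\Psi(h)=\sum_{x\in A}\max_{s\in S}\bigl(h_s-d(x,s)\bigr)-\frac{|A|}{|S|}\sum_{s\in S}h_s .
\]
This continuous function is unchanged when a constant is added to every $h_s$. Up to an additive constant, it is at least $|A|$ times the difference between the maximum and the mean of $h$. So it has a minimizer $h$.

Let $A_s$ be the set of $x\in A$ for which $s$ minimizes $d(x,s)-h_s$, ties included. Raising $h_s$ by a small $\eta>0$ changes $\Psi$ by $\eta(|A_s|-|A|/|S|)$. Hence $|A_s|\ge|A|/|S|$ for every $s$.

Let $B_s$ be the set of $y\in B$ for which $s$ minimizes $d(s,y)+h_s$. Some $s$ has $|B_s|\ge|B|/|S|$. For $x\in A_s$ and $y\in B_s$, this $s$ minimizes $d(x,s)+d(s,y)$ over $S$, and that minimum is $d(x,y)$.
\end{proof}

\begin{thm}\label{lower}
If a weighted graph has $n\ge2$ vertices and treewidth at most $w$, then
\[
n_-(D)\ge\tfrac12\,n^{1/\log_2(3w+3)}.
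\]
\end{thm}

\begin{proof}
Put $q=3w+3$. We show by induction on $t\ge0$ that every vertex set $X$ with $|X|>q^t$ supports $2^t$ pairwise $D$-orthogonal vectors of the form $e_x-e_y$ with $x\ne y$. The case $t=0$ is clear.

Let $t\ge1$ and take $S$ from Theorem \ref{RS}(a). Cut $X$ into pieces: its intersections with the components of $G-S$, and the single vertices of $X\cap S$. Each piece has size at most $|X|/2$. If some piece has size at least $|X|/3$, call it $A$. Otherwise form $A$ by collecting pieces until its size first reaches $|X|/3$. In both cases $A$ and $B=X\setminus A$ have size at least $|X|/3$, and every path between them meets $S$.

Lemma \ref{hub} gives sets $A'$ and $B'$ of size greater than $q^{t-1}$. On $A'\times B'$ the distance is a function of $x$ plus a function of $y$. So every zero-sum vector on $A'$ is $D$-orthogonal to every zero-sum vector on $B'$. Applying the induction hypothesis to both sets completes the step.

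Since $(e_x-e_y)^TD(e_x-e_y)=-2d(x,y)<0$, such vectors span a negative definite subspace of dimension $2^t$. Take the largest $t$ with $q^t<n$. Then $n\le q^{t+1}$, so $2^t\ge\frac12n^{1/\log_2q}$.
\end{proof}

Planar graphs have unbounded treewidth, but the theorem still says something about them.

\begin{cor}
A weighted planar graph on $n\ge2$ vertices has $n_-(D)\ge\frac1{15}\,2^{\sqrt{\log_2n}}$.
\end{cor}

\begin{proof}
Let $k=n_-(D)\ge1$. The principal submatrix on the vertices of a shortest path is the distance matrix of a weighted path. By the tree theorem, that path has at most $k$ edges. So the treewidth is at most $3k+1$, and Theorem \ref{lower} gives $\log_2n\le\log_2(2k)\log_2(9k+6)\le(\log_2(15k))^2$.
\end{proof}

\section{Distance Matrices of Low Rank}

We now show that the exponent in Theorem \ref{lower} must tend to $0$ as $w$ grows.

Here is the idea. The distance $\sum_jK_j|x_j-y_j|$ on an $r$-dimensional grid has low rank, but the grid has large treewidth. Across a small separator, a distance is the minimum of a few functions $\alpha(x)+\beta(y)$. The function $|x_j-y_j|$ is a maximum of two such functions, so it is its negative that has the right form. We therefore multiply the $j$th term by a matrix of low rank which equals $1$ when $x$ and $y$ agree in their first $j-1$ coordinates and lies in $[-\frac12,0]$ otherwise. This matrix comes from evaluating polynomials, as in a Reed--Solomon code \cite{ReS}. Further terms make the minimum select the correct value of the multiplier, and account for the separator vertices, which are also rows of $D$.

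The least number of functions $\alpha(x)+\beta(y)$ whose minimum is a given matrix is known as its Barvinok rank \cite{DSS}. We keep track of such representations in the following terms.

\begin{defn}
Let $V$ be a finite set, $\Omega\subseteq V\times V$, and $F$ a real function on $\Omega$. A \textbf{majorant} of $F$ on $\Omega$ is a function $\alpha(x)+\beta(y)$ that is at least $F(x,y)$ on $\Omega$. Its \textbf{contact set} is the set of pairs of $\Omega$ at which equality holds. A \textbf{face} of $F$ on $\Omega$ is any subset of the contact set of a majorant.
\end{defn}

\begin{lmm}\label{rules}
\begin{enumerate}[label=(\alph*)]
\item A common face of $F$ and $F'$ on $\Omega$ is a face of $F+F'$ on $\Omega$. A face on $\Omega$ is also a face on any subset of $\Omega$ that contains it.
\item For $A,B\subseteq V$, a face of $F$ on $\Omega\cap(A\times B)$ is a face of $F$ on $\Omega$.
\item Let $\Omega'$ be the contact set of a majorant of $\Phi$ on $\Omega$, and let $F$ be any function on $\Omega$. For all sufficiently large $L$, every face of $F$ on $\Omega'$ is a face of $F+L\Phi$ on $\Omega$.
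\end{enumerate}
\end{lmm}

\begin{proof}
For (a), add or restrict the majorants. For (b), redefine $\alpha$ outside $A$ and $\beta$ outside $B$ to be a large constant. For (c), let $\mu$ be the given majorant of $\Phi$, and let $\nu$ be a majorant of $F$ on $\Omega'$ whose contact set contains the face. The difference $(\nu+L\mu)-(F+L\Phi)$ equals $\nu-F$ on $\Omega'$, and it is positive on $\Omega\setminus\Omega'$ for large $L$. There are only finitely many faces.
\end{proof}

\subsection*{The graph}

Fix integers $r\ge2$ and $M\ge2$. Put $Q=204r$ and $S_j=\{1,\dots,Q^{r-j}\}$ for $1\le j\le r$. The vertex set $V$ consists of all
\[
x=(x_1,\dots,x_j;s),\qquad 1\le j\le r,\quad s\in S_j,
\]
with $x_1,\dots,x_{j-1}\in\{2,4,\dots,2M\}$ and $x_j\in\{1,3,\dots,2M-1\}$. We call $j$ the \textit{depth} of $x$ and $s=s(x)$ its \textit{type}. Let $V_j$ be the set of vertices of depth at least $j$, so that $V_1=V$ and $V_{r+1}=\emptyset$.

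A \textit{$j$-block} is a maximal subset of $V_j$ on which $(x_1,\dots,x_{j-1})$ is constant. When $j$ is understood, we call $x_j$ the \textit{position} of $x\in V_j$. The vertices of depth $j$ are then called \textit{hubs}, and those of $V_{j+1}$ \textit{inner vertices}. A $j$-block has $|S_j|$ hubs at each odd position and, if $j<r$, one $(j+1)$-block at each even position.

For each $j$, join each hub of a $j$-block to all other vertices of that block whose position differs from its own by at most $2$. Call the resulting graph $G_{r,M}$.

\begin{lmm}\label{width}
The pathwidth of $G_{r,M}$ is less than $4Q^{r-1}$.
\end{lmm}

\begin{proof}
We decompose each $j$-block, by downward induction on $j$. For $t=2,4,\dots,2M$ in turn, list the bags of the $(j+1)$-block at position $t$, or one empty bag if $j=r$. Add to each of them the hubs at positions $t-1$ and $t+1$. The concatenated list is a path decomposition of the block. For $j=1$ its bags have size at most $2\sum_i|S_i|\le4Q^{r-1}$.
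\end{proof}

\subsection*{The distances}

Fix arbitrary real numbers $\lambda_x$ for $x\in V$. We write $[P]$ for $1$ or $0$ according as the statement $P$ is true or false. Signs take values in $\{-1,0,1\}$. Put
\[
\varphi(t)=\min(0,\ 1-2t,\ 1+2t).
\]
This function is even. At an integer $t$, exactly one of the three affine functions attains the minimum: the first if $t=0$, the second if $t>0$, the third if $t<0$.

For $x,y\in V_j$ and $a=1,\dots,3r$ define
\begin{gather*}
c_{j,a}(x)=\sum_{i=1}^{j-1}x_ia^{i-1},\qquad
\sigma_j(x,y)=1-\frac1{2r}\sum_{a=1}^{3r}\bigl[c_{j,a}(x)\ne c_{j,a}(y)\bigr],\\
g_j(x,y)=\sum_{a=1}^{3r}\varphi\bigl(c_{j,a}(y)-c_{j,a}(x)\bigr).
\end{gather*}
These depend only on the $j$-blocks of $x$ and $y$. Within one block, $\sigma_j=1$ and $g_j=0$. Let $\Omega_j$ be the set of pairs in $V_j\times V_j$ that lie in different $j$-blocks. A nonzero polynomial of degree less than $r$ has fewer than $r$ roots, so
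\begin{equation}\label{sigma}
-\tfrac12\le\sigma_j\le0\qquad\text{on }\Omega_j .
\end{equation}

For each $j$ we will choose functions $\alpha_s,\beta_s:V_{j+1}\to\R$ for $s\in S_j$, whose dependence on $j$ we suppress, and positive constants $b_j,L_j,K_j,N_j$. Given these, let $E_j$ be the symmetric function on $V_j\times V_j$ with
\[
E_j(x,y)=\begin{cases}
b_j\,[s(x)\ne s(y)]&\text{if $x$ and $y$ are hubs},\\
b_j+\alpha_{s(x)}(y)&\text{if $x$ is a hub, $y$ is inner and }y_j<x_j,\\
b_j+\beta_{s(x)}(y)&\text{if $x$ is a hub, $y$ is inner and }y_j>x_j,\\
2b_j\,[x_j\ne y_j]&\text{if $x$ and $y$ are inner}.
\end{cases}
\]
Let $\pi_j(x,y)=\frac12(\lambda_x+\lambda_y)$ if $x$ and $y$ are distinct hubs with the same position and the same type, and let $\pi_j(x,y)=0$ otherwise. Two such hubs lie in different $j$-blocks. On $V_j\times V_j$ put
\begin{equation}\label{T}
T_j=\sigma_j\cdot\bigl(K_j|y_j-x_j|+E_j\bigr)+(1-\sigma_j)\,L_j\,\varphi(y_j-x_j)+N_j\,g_j-\pi_j ,
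\end{equation}
where all products are entrywise. Put $T_j=0$ on the rest of $V\times V$. Finally let
\[
F_j=T_j+T_{j+1}+\dots+T_r,\qquad F_{r+1}=0 .
\]
All these functions are symmetric, and $F_1$ will be our distance matrix. Note that
\begin{equation}\label{block}
F_j=K_j|y_j-x_j|+E_j+F_{j+1}\qquad\text{within a $j$-block}.
\end{equation}
In particular $F_j=F_{j+1}$ within a $(j+1)$-block.

Let $H_s$ be the set of all vertices of depth $j$ and type $s$. Then $V_j\times V_j$ is partitioned into the $3|S_j|+1$ rectangles
\begin{equation}\label{rect}
V_{j+1}\times V_{j+1},\qquad H_s\times H_s,\qquad H_s\times(V_j\setminus H_s),\qquad V_{j+1}\times H_s\qquad(s\in S_j).
\end{equation}
The \textit{$j$-label} of a pair $(x,y)\in V_j\times V_j$ records the signs of the $3r$ numbers $c_{j,a}(y)-c_{j,a}(x)$, the sign of $y_j-x_j$, and the rectangle that contains the pair.

We make the choices for $j=r,r-1,\dots,1$ so that the following properties hold \textit{at level $j$}.
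\begin{enumerate}[label=(\roman*)]
\item The pairs of $\Omega_j$ with any given $j$-label form a face of $T_j$ on $\Omega_j$.
\item On each $j$-block, $F_j$ is a metric. Any two vertices $x,y$ of the block are joined by a path inside the block on whose edges the values of $F_j$ sum to $F_j(x,y)$.
\item If $x,x'$ lie in the same $j$-block and $y\in V_j$, then $|F_j(x,y)-F_j(x',y)|\le F_j(x,x')$.
\end{enumerate}
In the next four lemmas $j$ is fixed, and (i)--(iii) are assumed at all levels greater than $j$. We choose $\alpha_s$ and $\beta_s$ first, and then $b_j$, $L_j$, $K_j$, $N_j$ in that order. When $j=r$ there are no inner vertices and no functions to choose.

\begin{lmm}\label{lanes}
Let $j<r$, and let $\Theta$ be the set of pairs $(x,y)$ of inner vertices that lie in a common $j$-block and have $x_j<y_j$. There are functions $\alpha_s,\beta_s:V_{j+1}\to\R$ for $s\in S_j$ such that
\begin{equation}\label{min}
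F_{j+1}(x,y)=\min_{s\in S_j}\bigl(\alpha_s(x)+\beta_s(y)\bigr)\qquad\text{on }\Theta,
\end{equation}
and each of them is $1$-Lipschitz on every $(j+1)$-block with respect to the metric $F_{j+1}$.
\end{lmm}

\begin{proof}
Sort the pairs of $\Theta$ into classes according to the smaller depth $m$ of the two vertices, and their $i$-labels for $j<i\le m$. Let $U$ be a class.

For $j<i\le m$ we have $U\subseteq\Theta\cap(V_i\times V_i)\subseteq\Omega_i$. By (i) at level $i$ and Lemma \ref{rules}(a),(b), $U$ is a face of $T_i$ on $\Theta$. For $i>m$, the $m$-label shows that $U$ lies in one of the rectangles $(V\setminus V_i)\times V$ and $V\times(V\setminus V_i)$. Since $T_i$ vanishes there, Lemma \ref{rules}(b) again makes $U$ a face of $T_i$ on $\Theta$. Summing over $i$, we find that $U$ is a face of $F_{j+1}$ on $\Theta$.

Next we count the classes. A family of $h\ge k$ linear forms on $\R^k$ has at most
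\[
\sum_{i=0}^k2^i\binom hi\le\Bigl(\frac{2eh}{k}\Bigr)^k
\]
sign patterns. Indeed, a new nonzero form splits only the cells that meet its kernel, each into at most three. So the maximum number $f(h,k)$ satisfies $f(h,k)\le f(h-1,k)+2f(h-1,k-1)$, with $f(h,0)=f(0,k)=1$.

Fix $m$ and put $k=m-j$. On $\Theta$ the first $j-1$ coordinates of $x$ and $y$ agree. Hence the $3rk$ numbers $c_{i,a}(y)-c_{i,a}(x)$ with $j<i\le m$ are linear forms in the $k$ variables $y_j-x_j,\dots,y_{m-1}-x_{m-1}$. They have at most $(6er)^k\le(17r)^k$ sign patterns. The signs of $y_i-x_i$ for $j<i\le m$ contribute a factor $3^k$. For $i<m$ the rectangle is $V_{i+1}\times V_{i+1}$, and for $i=m$ there are at most $3|S_m|$ choices. The number of classes is therefore at most
\[
\sum_{k=1}^{r-j}3\,(51r)^kQ^{r-j-k}\le3Q^{r-j}\sum_{k\ge1}4^{-k}=|S_j| .
\]
Taking one majorant for each class, with repetitions if needed, gives \eqref{min}.

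Finally, replace $\alpha_s(x)$ by the minimum of $\alpha_s(x')+F_{j+1}(x',x)$ over all $x'$ in the $(j+1)$-block of $x$, and treat $\beta_s$ likewise. The new functions are $1$-Lipschitz on blocks and are no larger than the old ones. They still give majorants. To see this, let $(x,y)\in\Theta$ and take $x'$, $y'$ in the $(j+1)$-blocks of $x$, $y$. Then $(x',y')\in\Theta$, so two uses of (iii) at level $j+1$ give, for the old functions,
\[
\alpha_s(x')+\beta_s(y')\ge F_{j+1}(x',y')\ge F_{j+1}(x,y)-F_{j+1}(x',x)-F_{j+1}(y',y).
\]
Thus \eqref{min} is preserved.
\end{proof}

Now choose $b_j>0$ so large that
\begin{equation}\label{b}
|\alpha_s|,\ |\beta_s|,\ |F_{j+1}|,\ |\lambda_x|\ \le\ b_j/10\qquad\text{everywhere}.
\end{equation}

\begin{lmm}\label{faces}
There is $L_j>0$ such that, for every $K_j>0$, property (i) holds at level $j$ once $N_j$ is large enough.
\end{lmm}

\begin{proof}
Fix a $j$-label that occurs in $\Omega_j$. Let $\Omega'\subseteq\Omega_j$ consist of the pairs with the prescribed signs of the numbers $c_{j,a}(y)-c_{j,a}(x)$. Let $\Omega''\subseteq\Omega'$ consist of those that also have the prescribed sign $\tau$ of $y_j-x_j$. Let $U\subseteq\Omega''$ consist of those that also lie in the prescribed rectangle. On $\Omega'$ the function $\sigma_j$ is a constant $\sigma\le0$.

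On $U$, the function $\sigma E_j-\pi_j$ is a function of $x$ plus a function of $y$. For the four kinds of rectangle in \eqref{rect} it is, respectively, a constant, the function $-\frac12(\lambda_x+\lambda_y)[\tau=0]$, a function of $y$, and a function of $x$. By Lemma \ref{rules}(b), $U$ is a face of $\sigma E_j-\pi_j$ on $\Omega''$.

The affine piece of $\varphi$ belonging to $\tau$ gives a majorant of $\varphi(y_j-x_j)$ on $\Omega'$ whose contact set is $\Omega''$. Since $1-\sigma\ge1$, Lemma \ref{rules}(c) shows that $U$ is a face of
\[
\sigma E_j-\pi_j+(1-\sigma)L_j\varphi(y_j-x_j)
\]
on $\Omega'$ for all large $L_j$. Fix one $L_j$ that works for every label.

Let $K_j>0$. Since $\sigma\le0$, we have $\sigma K_j|y_j-x_j|\le\sigma K_j\tau(y_j-x_j)$, with equality on $\Omega''$. By Lemma \ref{rules}(a), $U$ is a face on $\Omega'$ of $T_j-N_jg_j$, a function that does not depend on $N_j$. Lastly, choosing the prescribed affine piece in each term of $g_j$ gives a majorant of $g_j$ on $\Omega_j$ whose contact set is $\Omega'$. By Lemma \ref{rules}(c), $U$ is a face of $T_j$ on $\Omega_j$ for all large $N_j$.
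\end{proof}

Fix such an $L_j$ and put
\begin{equation}\label{K}
\Gamma=\max_{V_j\times V_j}\bigl|\sigma_jE_j+(1-\sigma_j)L_j\varphi(y_j-x_j)-\pi_j+F_{j+1}\bigr|,\qquad K_j=\max(2b_j,\,4\Gamma).
\end{equation}
Then fix $N_j$ as in Lemma \ref{faces}. In the next two proofs we write $b=b_j$ and $K=K_j$.

\begin{lmm}\label{metric}
Property (ii) holds at level $j$.
\end{lmm}

\begin{proof}
We work inside one $j$-block. By \eqref{block}, $F_j=K|y_j-x_j|+W$ with $W=E_j+F_{j+1}$. By \eqref{b}, the value of $W$ is
\begin{itemize}[nosep]
\item $0$ or $b$ for two hubs, according as their types agree or not;
\item between $0.9b$ and $1.1b$ for a hub and an inner vertex;
\item between $1.9b$ and $2.1b$ for inner vertices at different positions;
\item the metric $F_{j+1}$, which is at most $0.1b$, for inner vertices at the same position.
\end{itemize}
So $F_j$ is zero on the diagonal and positive off it.

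We check that $F_j(x,y)\le F_j(x,v)+F_j(v,y)$, assuming $x_j\le y_j$. If $v_j$ lies outside the interval from $x_j$ to $y_j$, the position terms leave a slack of at least $2K>2.1b$, which suffices. Otherwise $x_j\le v_j\le y_j$, and we need $W(x,y)\le W(x,v)+W(v,y)$.

Suppose first that $v$ is inner. If $x_j=v_j$, then $x$ lies in the $(j+1)$-block of $v$. The inequality follows from (iii) at level $j+1$ if $y$ is inner, and from the Lipschitz property in Lemma \ref{lanes} if $y$ is a hub. The case $y_j=v_j$ is the same. If $x_j<v_j<y_j$, the right side is at least $1.8b$. The left side exceeds $1.1b$ only if $x$ and $y$ are both inner, and then the right side is at least $3.8b$.

Suppose next that $v$ is a hub. If $x$ and $y$ are both hubs, the inequality is clear. If both are inner, it follows from \eqref{min} with $s=s(v)$. If $x$ is inner and $y$ is a hub, it reads
\[
\alpha_{s(y)}(x)\le\alpha_{s(v)}(x)+b\,[s(v)\ne s(y)],
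\]
which holds by \eqref{b}. If $x$ is a hub and $y$ is inner, use $\beta$ in place of $\alpha$. So $F_j$ is a metric.

It remains to give the paths. The hubs of type $s$ form a path, which we call lane $s$, and $F_j=2K$ on each of its edges.
\begin{itemize}[nosep]
\item From a hub $x$ to a hub $y$, follow lane $s(x)$ to position $y_j$, and step to $y$ if the types differ.
\item From a hub $x$ to an inner vertex $y$, follow lane $s(x)$ to the nearer of the positions $y_j\pm1$, and step to $y$.
\item For inner $x,y$ with $x_j<y_j$, take $s$ attaining the minimum in \eqref{min}. Enter lane $s$ at position $x_j+1$ and leave it at position $y_j-1$.
\item For inner $x,y$ with $x_j=y_j$, use the path given by (ii) at level $j+1$.
\end{itemize}
In each case the length is $F_j(x,y)$.
\end{proof}

\begin{lmm}\label{lipschitz}
Property (iii) holds at level $j$.
\end{lmm}

\begin{proof}
Let $x\ne x'$ lie in one $j$-block. If $y$ lies in that block too, apply Lemma \ref{metric}. Otherwise $\sigma_j(x,y)=\sigma_j(x',y)$, this number has absolute value at most $\frac12$ by \eqref{sigma}, and $g_j(x,y)=g_j(x',y)$. Write $\Delta=|F_j(x,y)-F_j(x',y)|$.

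If $x_j\ne x'_j$, then \eqref{T} and \eqref{K} give
\[
\Delta\le\tfrac12K|x_j-x'_j|+2\Gamma\le K|x_j-x'_j|\le F_j(x,x').
\]

If $x$ and $x'$ are hubs at the same position, only $E_j$ and $\pi_j$ can differ. By \eqref{b} they differ by at most $b$ and $b/5$ respectively. So $\Delta\le b/2+b/5<b=F_j(x,x')$.

If $x$ and $x'$ are inner vertices at the same position, then $F_j(x,x')=F_{j+1}(x,x')$. When $y$ is inner, $T_j(x,y)=T_j(x',y)$, and (iii) at level $j+1$ applies. When $y$ is a hub, only $E_j$ can differ, and the Lipschitz property in Lemma \ref{lanes} gives $\Delta\le\frac12F_{j+1}(x,x')$.
\end{proof}

This completes the induction, and the theorem of this section now follows by counting ranks.

\begin{thm}\label{diagonal}
For each integer $r\ge2$ there is $C_r>0$ with the following property. For every $n$ there is a connected graph $G$ on $n$ vertices, of pathwidth less than $4(204r)^{r-1}$, such that for every real diagonal matrix $\Lambda$ of order $n$, some positive weighting of $G$ satisfies
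\[
\rank\bigl(D(G)-\Lambda\bigr)\le C_r\,n^{2/r}.
\]
\end{thm}

\begin{proof}
Implied constants depend only on $r$. First consider $G_{r,M}$, with $\Lambda=\operatorname{diag}(\lambda_x)$. Give each edge $xy$ the weight $F_1(x,y)$. Since $V$ is the only $1$-block, property (ii) at level $1$ says that the distance matrix is $F_1=\sum_jT_j$.

Define $\pi_j'$ like $\pi_j$, but without requiring $x\ne y$, and define $T_j'$ by \eqref{T} with $\pi'_j$ in place of $\pi_j$. Then $\sum_j(\pi'_j-\pi_j)=\Lambda$, so
\[
F_1-\Lambda=\sum_{j=1}^rT'_j .
\]
Each ingredient of $T'_j$ has rank $O(M)$ as a matrix on $V_j\times V_j$:
\begin{itemize}[nosep]
\item Each $c_{j,a}$ takes $O(M)$ values, which handles $\sigma_j$, $1-\sigma_j$ and $g_j$.
\item Any function of $(x_j,y_j)$ has rank at most $2M$.
\item The row of $E_j$ at a hub depends only on the position and type of the hub, and likewise for columns. The rest of $E_j$ is a function of $(x_j,y_j)$.
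\item Apart from zero rows and columns, $\pi'_j$ is a direct sum of $M|S_j|$ matrices of rank at most $2$.
\end{itemize}
The rank of an entrywise product is at most the product of the ranks. Hence $\rank(F_1-\Lambda)=O(M^2)$.

For general $n$, take $M=\lceil n^{1/r}\rceil$. The graph $G_{r,M}$ has $M^r\ge n$ vertices of depth $r$ and $O(M^{r-1})$ others. For large $n$ we may therefore delete vertices of depth $r$ until exactly $n$ vertices remain. We do this so that the survivors in each $r$-block form an initial segment of that block, possibly empty.

A path from the proof of Lemma \ref{metric} has an interior vertex of depth $r$ only if its two ends lie in one $r$-block, and then it stays between them. So the remaining graph $G$ is connected and its distances are unchanged. Given $\Lambda$, we set $\lambda_x=0$ at the deleted vertices and pass to a principal submatrix. The width bound follows from Lemma \ref{width}. For the finitely many smaller $n$, take a path and enlarge $C_r$.
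\end{proof}

\begin{rem}
Take $r=3$. For every real $t$, the numbers of eigenvalues of $D(G)$ and of $\Lambda$ below $t$ differ by $O(n^{2/3})$. Hence every probability measure on $\R$ is a weak limit of eigenvalue distributions of distance matrices of weighted graphs, with one absolute bound on the pathwidth.
\end{rem}

\section{Inertia of Weighted Graphs of Bounded Pathwidth}

Theorem \ref{diagonal} prescribes the inertia up to an error of $O(n^{2/r})$. Two operations remove the error. The first gets rid of unwanted zero eigenvalues.

\begin{lmm}\label{kill}
Let $G$ be a weighted graph with at least two vertices, pathwidth at most $w$, and inertia $(m_+,m_0,m_-)$. For each integer $t$ with $0\le t\le m_0$ there is a weighted graph of pathwidth at most $w+1$ and inertia $(m_++t,\ m_0-t,\ m_-+t)$.
\end{lmm}

\begin{proof}
Fix a path decomposition of $G$ with bags of size at most $w+1$. We add $t$ vertices one at a time, each adjacent only to vertices in a single bag of this decomposition. Each new vertex goes into its own copy of that bag, so the pathwidth stays at most $w+1$. We keep all earlier distances unchanged, and we keep the kernel supported on the vertices of $G$.

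Let $D$ be the current distance matrix and $u\ne0$ a vector in its kernel. No column of $D$ is zero, so the support of $u$ has at least two vertices. Choose $x$ in the support whose last bag $S$ comes earliest. Every other $y$ in the support lies in $S$ or only in later bags. Hence every path of $G$ from $x$ to such a $y$ meets $S\setminus\{x\}$.

Join a new vertex $z$ to each $s\in S\setminus\{x\}$ by an edge of weight $C+d(x,s)$, with $C$ so large that no old distance changes. Then $d(z,y)=C+d(x,y)$ for each $y\ne x$ in the support. Also $d(z,x)=C+\delta$, where $\delta>0$ does not depend on $C$. Let $f=(d(z,y))_y$ be the new column. Since $Du=0$,
\[
u^Tf=C\sum_yu_y+\delta u_x ,
\]
and we choose $C$ so that this is nonzero.

If $(u',\eta)$ lies in the kernel of the new matrix, then $Du'+\eta f=0$, and multiplying by $u^T$ gives $\eta=0$. So the new kernel is $\{(u',0):Du'=0,\ f^Tu'=0\}$. The nullity has dropped by one and the order has grown by one. Each of $n_+$ and $n_-$ grows by at most one, so each grows by exactly one.
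\end{proof}

The second operation attaches small graphs at one vertex. Splitting a distance matrix at a cut vertex is a familiar step \cite{GHH,ZG,CJMY}. It leaves a correction of rank one, which we arrange to be zero.

\begin{lmm}\label{glue}
Let $G$ be a weighted graph of pathwidth at most $w$ and inertia $(m_+,m_0,m_-)$. Let $t_+\ge1$, $t_0\ge0$ and $t_->5t_++2t_0$ be integers. There is a weighted graph of pathwidth at most $\max(w+1,6)$ and inertia $(m_++t_+,\ m_0+t_0,\ m_-+t_-)$.
\end{lmm}

\begin{proof}
Fix a vertex $v$ of $G$, and attach weighted graphs $G_1,\dots,G_k$ by identifying one vertex of each with $v$. Let $D$ be the new distance matrix, and let $Z_i$ be the space of zero-sum vectors supported on $G_i$. Suppose that each $G_i$ has a vector $u_i$ with entry sum $1$ such that all entries of $D(G_i)u_i$ equal one number $\theta_i$.

For $c\in Z_i$, the vector $Dc$ takes the value $(Dc)_v$ at every vertex outside $G_i$. So the spaces $Z_i$ are pairwise $D$-orthogonal. Put $h_i=u_i-e_v\in Z_i$. Then $(Dh_i)_v=\theta_i$ and $h_i^TDh_i=-\theta_i$. For a vector $f$ supported on $G$ with entry sum $\kappa$, put $\hat f=f+\kappa\sum_ih_i$. For $c\in Z_i$ we obtain
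\[
\hat f^TDc=\kappa\,u_i^TDc=0,\qquad \hat f^TD\hat f=f^TDf+\kappa^2\sum_i\theta_i .
\]
The whole space is the direct sum of the $Z_i$ and the space of all $\hat f$. So if $\sum_i\theta_i=0$, the inertia of $D$ is that of $D(G)$ plus the inertias of the forms on the $Z_i$.

We use three graphs, listed here with unit weights.
\[
\begin{array}{c|c|c|c}
\text{graph}&u&\theta&\text{inertia on zero-sum vectors}\\ \hline
K_2&(\frac12,\frac12)&\frac12&(0,0,1)\\
C_4&(\frac14,\frac14,\frac14,\frac14)&1&(0,1,2)\\
K_{1,1,5}&(3,3,-1,-1,-1,-1,-1)&-2&(1,0,5)
\end{array}
\]
For $C_4$, the eigenvalues on zero-sum vectors are $0,-2,-2$. For $K_{1,1,5}$, the vector $(1,-1,0,\dots,0)$ has eigenvalue $-1$, and the zero-sum vectors on the last five vertices have eigenvalue $-2$. The vector $(5,5,-2,-2,-2,-2,-2)$ is orthogonal to these, and the form takes the value $10$ on it.

Attach $t_0$ copies of $C_4$ and $t_--5t_+-2t_0\ge1$ copies of $K_2$, with unit weights. Then attach $t_+$ copies of $K_{1,1,5}$, scaled by the common positive factor that makes $\sum_i\theta_i=0$. This gives the required inertia. For the width, add $v$ to every bag of $G$ and append one bag for each $G_i$.
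\end{proof}

The main result follows by combining the two operations with Theorem \ref{diagonal}.

\begin{thm}\label{main}
For each integer $r\ge2$ there is $C'_r>0$ with the following property. Let $k_+,k_0,k_-$ be nonnegative integers with sum $n\ge1$, and suppose that
\[
k_+\ge C'_r\,n^{2/r}\qquad\text{and}\qquad k_-\ge C'_r\,n^{2/r}.
\]
Then some weighted graph on $n$ vertices, of pathwidth at most $(204r)^r$, has a distance matrix of inertia $(k_+,k_0,k_-)$.
\end{thm}

\begin{proof}
Put $R=\lceil C_rn^{2/r}\rceil$ and $C'_r=26(C_r+1)$, so that $k_+,k_-\ge26R$. Apply Theorem \ref{diagonal} to a diagonal matrix of inertia $(k_+-3R,\ k_0,\ k_--25R)$. Its order lies between $2$ and $n$. We obtain a weighted graph whose inertia differs from this triple by at most $R$ in each entry.

If its nullity exceeds $k_0$, lower it to $k_0$ by Lemma \ref{kill}, with $t\le R$. In either case we now have an inertia $(m_+,m_0,m_-)$ with
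\[
R\le k_+-m_+\le4R,\qquad 0\le k_0-m_0\le R,\qquad k_--m_-\ge23R .
\]
Since $23R>5\cdot4R+2R$, Lemma \ref{glue} applies to these three differences. The resulting graph has inertia $(k_+,k_0,k_-)$, and hence $n$ vertices. Its pathwidth is at most $4(204r)^{r-1}+1\le(204r)^r$.
\end{proof}

Theorems \ref{lower} and \ref{main} nearly match.

\begin{cor}\label{sharp}
\begin{enumerate}[label=(\alph*)]
\item For $0<\varepsilon\le\frac12$, let $w(\varepsilon)$ be the least $w$ such that, for all large $n$, every triple of nonnegative integers $(k_+,k_0,k_-)$ with sum $n$ and $k_+,k_-\ge n^\varepsilon$ is the inertia of a weighted graph of treewidth at most $w$. Then
\[
\tfrac13\,2^{1/\varepsilon}-1\le w(\varepsilon)\le(1/\varepsilon)^{O(1/\varepsilon)}.
\]
\item Let $\nu_w(n)$ be the least $n_-(D)$ among weighted graphs with $n$ vertices and treewidth at most $w$. If $w$ is sufficiently large, and $n$ is sufficiently large in terms of $w$, then
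\[
\tfrac12\,n^{1/\log_2(3w+3)}\le\nu_w(n)\le n^{3\log_2\log_2w/\log_2w}.
\]
The same bounds hold for the least rank of $D$.
\end{enumerate}
Both statements also hold with pathwidth in place of treewidth.
\end{cor}

\begin{proof}
For the upper bound in (a), use Theorem \ref{main} with $r=\lfloor2/\varepsilon\rfloor+1$. For the lower bound, take $k_+=k_-=\lceil n^\varepsilon\rceil$. As $n\to\infty$, Theorem \ref{lower} forces $1/\log_2(3w+3)\le\varepsilon$.

In (b), the lower bound is Theorem \ref{lower}, and $n_-(D)\le\rank D$. For the upper bound, use Theorem \ref{diagonal} with $\Lambda=0$ and the largest $r$ such that $(204r)^r\le w$. This $r$ equals $(1+o(1))\log_2w/\log_2\log_2w$ as $w\to\infty$.
\end{proof}

\begin{rem}
For small $\varepsilon$, bounded width cannot be replaced by planarity. Suppose that $n\ge2$ and $D$ has rank $k$, and write $\ell$ for the edge weights. For a vertex $x$, the function
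\[
y\mapsto\prod_{x'\text{ adjacent to }x}\bigl(\ell(xx')+d(x',y)-d(x,y)\bigr)
\]
is positive at $y=x$ and zero elsewhere. It is a polynomial of degree at most $\deg x$ in $k$ fixed rows of $D$. So at most $\binom{k+6}{6}$ vertices have degree at most $6$. A connected planar graph has at least $n/6$ such vertices, and hence $k=\Omega(n^{1/6})$.
\end{rem}

\begin{rem}
Two points are left open. We do not know whether the factor $\log\log w$ in Corollary \ref{sharp}(b) can be removed. Also, Theorem \ref{lower} shows that Theorem \ref{main} needs a polynomial lower bound on $k_-$, but we do not know whether it needs one on $k_+$.
\end{rem}

\end{document}
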